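# Fisher–Rao Volume of Annealing Families: A Sharp Threshold at the Cube-Root Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every monotonic embedding $\rho$ turns $N$ unnormalized densities into a family of quasi-arithmetic mixtures. These mixtures are the barycenters of the rho-tau Bregman divergences, and for $N=2$ they form an annealing path. We ask for which $\rho$ the normalized family is never larger, in Fisher–Rao volume, than the simplex of distributions on $N$ outcomes. For linear mixtures, this bound follows from data processing. We show that, for each $N\ge2$, it holds if and only if $\rho$ is affinely equivalent to the deformed logarithm $\log_q$ with $q\le 2/3$. For $2/3<q<1$ it fails by a factor exponential in $N$, and for every remaining embedding it fails by a factor of at least two. In particular, the quasi-arithmetic paths with the best possible worst-case thermodynamic length are exactly the power means of exponent at least $1/3$. At the threshold, we obtain the length between arbitrary positive endpoints in closed form from two $\alpha$-divergences.

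**Keywords** annealing paths · quasi-arithmetic means · monotone embedding · Fisher–Rao volume · thermodynamic length · Jeffreys prior · Bregman Information

## 1 Introduction

Annealed importance sampling [14] and path sampling [8] estimate a normalization constant by moving from a tractable density $\tilde p_0$ to a target $\tilde p_1$ through a curve of intermediate densities. Suppose that these can be sampled exactly and that the steps are small. The mean squared error from $n$ samples under the best schedule is then $L^2/n$ to leading order, where $L$ is the Fisher–Rao or *thermodynamic* length of the normalized curve [5, 7, 8].

Masrani et al. [13] construct such curves, called $q$-paths, from power means. Brekelmans and Nielsen [4] allow any monotonic representation function $\rho$ and any number of inputs,

$$
\tilde p_{\boldsymbol\beta}=\rho^{-1}\Big(\sum_{i=1}^N\beta_i\,\rho(\tilde p_i)\Big),\qquad \beta_i\ge0,\quad \sum_i\beta_i=1. \tag{1}
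$$

Working in the rho-tau framework of Zhang [19], they show that (1) is a Bregman barycenter and that the paths with $N=2$ are geodesics of an associated affine connection. Both properties hold for every $\rho$, so neither distinguishes one embedding from another.

We compare embeddings by the *size of the set of barycenters*. There is a natural benchmark. Linear mixtures of $N$ densities with disjoint supports form a copy of the categorical model, whose Fisher–Rao volume is

$$
V_N=\frac{\pi^{N/2}}{\Gamma(N/2)} .
$$

One expects that mixing $N$ overlapping densities cannot produce a larger model than this. For which $\rho$ is that expectation correct? When $N=2$, the number $V_2=\pi$ is the Fisher–Rao diameter of the space of densities. No rule for constructing paths can have a smaller worst-case length, so we are asking which quasi-arithmetic paths are minimax among all paths.

The closest results concern two special embeddings. For linear mixtures ($q=0$), revealing the component label increases the Fisher information. Grazian and Robert [9, Lemma 3.1], extending Bernardo and Girón [3], use this to bound the Jeffreys prior on the weights by that of the categorical model. Chehab et al. [5] show that the suitably scheduled linear path has error $\pi^2/n$ in the limit of vanishing overlap. For $q=1/2$, the path is the great-circle arc found by Gelman and Meng [8]. Neither argument extends, since a general $q$-mixture has no latent label and a general $q$-path is not a shortest path. In related directions, Bauer et al. [2] identify normalized $q$-paths with geodesics of the $\alpha$-connections, and Sharon and Kuhnle [18] bound the ratio of length to distance for mixture geodesics within parametric families.

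Our main result, Thm. 1, answers the question for all $\rho$ and all $N$: the bound holds exactly for $\rho=\log_q$ with $q\le2/3$, up to affine equivalence. The proof maps the family into the categorical model by applying the cubic $3w^2-2w^3$ to the share $w$ that each input contributes at a point. A determinant inequality then shows that this map does not decrease volume. Thm. 2 explains the threshold for paths through an exact evolution equation for the skewness of the score. We give consequences in Sec. 4.

*Notation.* Densities are taken with respect to a measure $dx$, which we omit from integrals. We write $\tilde p$ for an unnormalized density and $p=\tilde p/\int\tilde p$, and reserve $\pi$ for the constant. The open simplex of $N$ weights is $\Delta_N$.

## 2 Fisher–Rao Geometry under Monotonic Embedding

We describe the mixture families in Sec. 2.1 and define their worst-case volume in Sec. 2.2.

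### 2.1 Quasi-Arithmetic Mixtures

A *representation function* is a $C^1$ map $\rho:(0,\infty)\to\mathbb R$ whose derivative never vanishes. The mixture (1) is unchanged if $\rho$ is replaced by $c\rho+a$ with $c\neq0$, and we denote this equivalence by $\sim$. The principal examples are

$$
\log_q u=\frac{u^{1-q}-1}{1-q}\quad(q\in\mathbb R\setminus\{1\}),\qquad \log_1u=\log u,
$$

which give the $\alpha$-mixtures of Amari [1] with $\alpha=2q-1$. For $q<1$ we write

$$
r=\frac1{1-q},\qquad h_i=\tilde p_i^{\,1/r},\qquad\text{so that}\qquad \tilde p_{\boldsymbol\beta}=\Big(\sum_i\beta_ih_i\Big)^{r}. \tag{2}
$$

In this case the inputs may vanish, and we require only $\tilde p_i\ge0$ and $0<\int\tilde p_i<\infty$. The condition $q\le 2/3$ becomes $0<r\le3$. Rescaling an input in (2) merely reparameterizes the normalized family, as discussed in [4, Sec. 4.2].

### 2.2 Length and Volume

The Fisher metric of the normalized family and its volume are

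$$
g_{jk}=\operatorname{Cov}_{p_{\boldsymbol\beta}}\big(\partial_j\log\tilde p_{\boldsymbol\beta},\,\partial_k\log\tilde p_{\boldsymbol\beta}\big),\qquad
\mathrm{Vol}=\int_{\Delta_N}\sqrt{\det g},
$$

computed in any coordinates on $\Delta_N$. The volume is the normalizing constant of the Jeffreys prior. For regular models, its logarithm is the model-dependent constant term in the minimax coding regret [17].

For $N=2$ we index the inputs by $0,1$, use weights $(1-\beta,\beta)$, and write $L$ for the volume. This is the length of the curve $2\sqrt{p_\beta}$ on the sphere of radius two in $L^2$. Any portion of the path joining $p$ to $p'$ therefore has length at least

$$
2\arccos\int\sqrt{p\,p'}. \tag{3}
$$

We call inputs *simple* if they are strictly positive functions on a finite set whose atoms have arbitrary positive masses. Equivalently, they are positive step functions on a bounded interval with Lebesgue measure. Their volume is well defined for every $\rho$, and we set

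$$
\Lambda_N(\rho)=\sup_{\text{simple inputs}}\ \frac{\mathrm{Vol}}{V_N}.
$$

For $\rho=\log_q$ with $q<1$, allowing simple inputs to have zeros does not change this supremum. Indeed, discard the atoms where all inputs vanish, replace $h_i$ by $h_i+\eta$, and apply Fatou's lemma as $\eta\downarrow0$. Our upper bounds will hold on arbitrary measure spaces.

## 3 Main Result

Representation functions fall into three classes, which do not depend on the number of inputs.

> **Theorem 1 (Volume of Quasi-Arithmetic Families).** Let $\rho$ be a representation function and let $N\ge2$.
>
> **(i)** If $\rho\sim\log_q$ with $q\le2/3$, then on every measure space and for all inputs,
> $$\mathrm{Vol}\le V_N .$$
> Equality holds if and only if $\tilde p_i\tilde p_j=0$ almost everywhere for all $i\ne j$. In particular, $\Lambda_N(\rho)=1$.
>
> **(ii)** If $\rho\sim\log_q$ with $2/3<q<1$, then $\Lambda_2(\rho)>1$ and
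> $$\Lambda_2(\rho)^{\lfloor N/2\rfloor}\le\Lambda_N(\rho)\le\big(4q(1-q)\big)^{-(N-1)/2}.$$
>
> **(iii)** For every other $\rho$, including $\log_q$ with $q\geq1$, we have $\Lambda_N(\rho)\ge2$.

The three parts are proved in App. A, B and C.

The upper bound in (ii) is included only to show that the growth is no faster than exponential. It has the form of Lutwak's centro-affine isoperimetric inequality [12] restricted to an orthant, and we do not claim it as new. Its constant exceeds one for every $q\in(0,1)$ other than $1/2$, so it does not detect the threshold.

**Example 1 (Minimax Annealing Paths).** By (3), every path between endpoints with nearly disjoint supports has length at least $\pi-o(1)$. Taking $N=2$ in Thm. 1, a quasi-arithmetic path has length at most $\pi$ for all endpoints exactly when it has the form

$$
\tilde p_\beta=\big((1-\beta)\,\tilde p_0^{\,\nu}+\beta\,\tilde p_1^{\,\nu}\big)^{1/\nu},\qquad \nu\ge\tfrac13 .
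$$

For paths, the threshold also has a local explanation. Let $S_\beta$ and $\kappa_\beta$ be the skewness and kurtosis, that is, the third and fourth standardized moments, of the score $\partial_\beta\log p_\beta$ under $p_\beta$. Define

$$
\delta_\beta=\kappa_\beta-S_\beta^2-1,\qquad \theta_\beta=\operatorname{arccot}(S_\beta/2)\in(0,\pi).
$$

If $z$ is the standardized score, then $\delta_\beta=\mathbb E[(z^2-S_\beta z-1)^2]\geq0$. This is Pearson's inequality [16], with equality exactly when the score takes two values.

> **Theorem 2 (Skewness along $q$-Paths).** Let $q<1$ and $p_0\ne p_1$, and let $\ell$ denote Fisher–Rao arc length along the $q$-path. For $0<\beta<1$,
> $$\frac{d\theta}{d\ell}=1+(2-3q)\,\frac{2\,\delta}{4+S^2}. \tag{4}$$
> In particular, $\theta$ is an arc-length parameter for every pair of endpoints if and only if $q=2/3$.

The proof is in App. D. Since $\theta$ stays in an interval of length $\pi$, Eq. (4) gives a second proof that $L\le\pi$ for $q\le2/3$, in the manner of a Riccati comparison in Riemannian geometry.

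## 4 Annealing Paths and Divergences at the Threshold

We now relate the threshold to the divergences studied in [4].

- In Sec. 4.1, we compute the length of the cube-root path from the two endpoint limits of its scaled Bregman Information.
- In Sec. 4.2, we locate the corresponding threshold for the metrics of the Cichocki–Amari divergences.

### 4.1 The Cube-Root Path

**Example 2 (Length from Two $\alpha$-Divergences).** Let $q=2/3$, and let $p_0\neq p_1$ be positive densities. We may take them to be normalized, since rescaling does not affect the length. Put

$$
a=\int p_0^{2/3}p_1^{1/3},\qquad b=\int p_0^{1/3}p_1^{2/3}.
$$

In the notation of [4], $\frac92(1-b)=D_A^{(2/3)}[p_0:p_1]$ and $\frac92(1-a)=D_A^{(2/3)}[p_1:p_0]$. These are the limits of the scaled Bregman Information as $\beta\to0$ and $\beta\to1$. The normalization constant of the path is the cubic

$$
Z(\beta)=(1-\beta)^3+3a(1-\beta)^2\beta+3b(1-\beta)\beta^2+\beta^3 .
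$$

Up to centering and a factor of three, the score is $u=(h_1-h_0)/((1-\beta)h_0+\beta h_1)$. Its first three moments are $Z'/(3Z)$, $Z''/(6Z)$ and $Z'''/(6Z)$. Thus $\theta_\beta$ is an explicit function of $a$, $b$ and $\beta$. By Thm. 2, a constant-speed schedule is obtained by spacing $\theta_\beta$ evenly.

As $\beta\to0$, the first three moments of $1+u$ tend to $a,b,1$, and $b>a^2$ by the strict Cauchy–Schwarz inequality. Hence

$$
S_\beta\to\frac{1-3ab+2a^3}{(b-a^2)^{3/2}}.
$$

The limit as $\beta\to1$ follows by exchanging $a$ and $b$ and reversing the sign. Integrating (4) gives

$$
L=\arctan\frac{1-3ab+2a^3}{2(b-a^2)^{3/2}}+\arctan\frac{1-3ab+2b^3}{2(a-b^2)^{3/2}} . \tag{5}
$$

**Example 3 (Gaussian Endpoints).** For Gaussians with a common covariance and Mahalanobis distance $D$, we have $a=b=e^{-D^2/9}$. Eq. (5) becomes

$$
L=2\arccos\sqrt{\frac{4a^3}{1+3a}} .
$$

By comparison, the shortest path among all densities has length $2\arccos e^{-D^2/8}$, and the geometric path has length $D$.

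### 4.2 Other Rho-Tau Metrics

**Example 4 (Cichocki–Amari and Beta Divergences).** Take $\rho=\log_q$ and $\tau=\log_{1-\lambda}$, with $q<1$ and $\lambda>0$. This pair generates the divergence of Cichocki and Amari [6] and the metric $\int\partial_i\rho(\tilde p)\,\partial_j\tau(\tilde p)$; see [4, Sec. 4.1 and App. D]. Assume $0<\int\tilde p_i^{\,\lambda+1-q}<\infty$, and consider the truncated cone

$$
\mathcal C=\Big\{\tilde p=\Big(\sum_ie^{s_i}\tilde p_i^{\,1-q}\Big)^{1/(1-q)}\ :\ s\in\mathbb R^N,\ \int\tilde p^{\,\lambda+1-q}\le1\Big\}.
$$

In the coordinates $s$, the metric is $(1-q)^{-2}K$. Here $K$ is the matrix defined in App. A, now with $h_i=\tilde p_i^{\,1-q}$ and $r=1+\lambda/(1-q)$. Lemma 1 and Thm. 1, applied with this exponent $r$, show that

$$
\mathrm{vol}(\mathcal C)\le\frac{2V_N}{N(\lambda+1-q)^N}\ \text{ for all inputs}\quad\Longleftrightarrow\quad\lambda\le2(1-q).
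$$

Disjoint inputs attain the displayed value. The $\alpha$-divergence ($\lambda=q$) gives back the threshold $q=2/3$, while for the Beta divergence ($\lambda=1$) the threshold is $q=1/2$.

## 5 Conclusion and Discussion

We have determined which families of rho-tau Bregman barycenters are never larger than the categorical model. The bound known for linear mixtures continues past the square-root embedding and ends exactly at the cube root, for any number of inputs. The threshold corresponds to Amari's $\alpha=1/3$. The connections with $\alpha=\pm1/3$ also occur in classical work on parameterizations that remove third-order terms [11].

Thermodynamic length describes the error under exact sampling and an optimal schedule. It does not account for the mixing time of the transition kernels or for the cost of finding the schedule, which depends on the unknown normalization constant. Our results therefore do not conflict with the empirical preference for $q$ close to one in [13].

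We have not determined the exact value of $\Lambda_N(\log_q)$ for $2/3<q<1$, or whether the factor two in Thm. 1(iii) is optimal. It would also be interesting to know whether the volume bound for $q\le2/3$ can be strengthened to a comparison of distances or covering numbers.

---

**Summary of Appendix.** App. A proves the volume inequality for $q\le2/3$. App. B treats $2/3<q<1$, starting from an example on three points. App. C handles all other representation functions, and App. D derives the skewness equation.

## A Proof of Theorem 1(i)

We use the notation (2) and discard the set on which all $h_i$ vanish. For $s\in\mathbb R^N$, define

$$
h=\sum_ie^{s_i}h_i,\qquad w_i=\frac{e^{s_i}h_i}{h},\qquad Z=\int h^r,\qquad K_{ij}=\int w_iw_j\,h^r .
$$

The shares $w_i$ lie in $[0,1]$ and sum to one. The matrix $K$ is positive semidefinite with $K_{ii}>0$. Writing $\partial_j=\partial/\partial s_j$, we have

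$$
\partial_jh^r=r\,w_jh^r,\qquad \partial_jw_i=w_i(\mathbf 1_{i=j}-w_j). \tag{6}
$$

Each integrand over $x$ below, together with its $s$-derivatives, is bounded locally uniformly in $s$ by a multiple of $\sum_ih_i^r$. The integrals are therefore $C^1$ in $s$ and may be differentiated under the integral sign.

### A.1 Two Lemmas

**Lemma 1.** *For every $r>0$,*

$$
\frac{\mathrm{Vol}}{V_N}=\frac{r^N}{\pi^{N/2}}\int_{\mathbb R^N}\sqrt{\det K}\;e^{-Z}\,ds,
\qquad
\int_{\{Z\le1\}}\sqrt{\det K}\,ds=\frac{2\,\mathrm{Vol}}{N r^N}. \tag{7}
$$

*Proof.* The normalized density $h^r/Z$ depends only on the differences $s_i-s_N$ for $i<N$, which are coordinates on $\Delta_N$. By (6), the Fisher metric in these coordinates is $g_{ij}=r^2\operatorname{Cov}(w_i,w_j)$.

The matrix $K/Z$ is the Gram matrix of $w_1,\dots,w_N$ under $h^r/Z$. Its determinant is unchanged if we replace $w_N$ by $\sum_iw_i=1$ and then center the other $w_i$. Hence

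$$
\sqrt{\det K}=r^{-(N-1)}Z^{N/2}\sqrt{\det g}.
$$

With the differences held fixed, $Z$ is proportional to $e^{rs_N}$. Thus $\int Z^{N/2}e^{-Z}ds_N=\Gamma(N/2)/r$ and $\int_{\{Z\le1\}}Z^{N/2}ds_N=2/(Nr)$. Integrating over the differences gives (7). ∎

The next estimate belongs to the family of bounds for diagonally dominant determinants going back to Ostrowski [15]. We prove the form that we need.

**Lemma 2.** *Let $M$ be a real square matrix with $d_i:=M_{ii}>o_i:=\sum_{j\ne i}|M_{ij}|$ for all $i$. Then*

$$
\det M\ge\prod_i\sqrt{d_i^2-o_i^2}.
$$

*Proof.* Divide each row by its diagonal entry, so that $d_i=1$ and $o_i<1$. Let the off-diagonal part of row $i$ range over the $\ell^1$ ball of radius $o_i$. The determinant is affine in each row, so its minimum is attained at extreme points of these balls. We may therefore assume that row $i$ has a single off-diagonal entry $\pm o_i$, in some column $f(i)\neq i$.

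A permutation that contributes to the determinant sends each $i$ to $i$ or to $f(i)$, so it is a product of cycles of the map $f$. These cycles are disjoint and have length at least two. Consequently,

$$
\det M=\prod_{\text{cycles }C\text{ of }f}\Big(1\pm\prod_{i\in C}o_i\Big).
$$

For distinct $j,k\in C$, the factor belonging to $C$ is at least

$$
1-o_jo_k\ge\sqrt{(1-o_j^2)(1-o_k^2)}.
$$

The factors $\sqrt{1-o_i^2}$ for the remaining indices are at most one, which proves the claim. ∎

### A.2 The Comparison Map

Assume $0<r\le3$, and define

$$
G(w)=\begin{cases}w,&0<r\le2,\\ 3w^2-2w^3,&2<r\le3,\end{cases}
\qquad\qquad Z_i(s)=\int G(w_i)\,h^r>0 .
$$

The function $G$ has three properties.

**(a)** We have $\sum_iG(w_i)\le1$, and hence $\sum_iZ_i\le Z$. This is immediate when $G(w)=w$. In the second case, $G(w_i)=w_i^3+3w_i^2\sum_{j\ne i}w_j$, and these are distinct terms in the expansion of $(\sum_jw_j)^3=1$.

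**(b)** The function $rG-wG'$ does not change sign on $[0,1]$. In the two cases it equals

$$
(r-1)\,w\qquad\text{and}\qquad w^2\big(3(r-2)+2(3-r)w\big).
$$

**(c)** On $[0,1]$, we have $2w(1-w)G'+r(2w-1)G\ge rw^2$. In the two cases, the difference between the two sides equals

$$
(2-r)\,w(1-w)\qquad\text{and}\qquad4(3-r)\,w^2(1-w)^2 .
$$

Let $M$ be the Jacobian matrix of the map $F:s\mapsto(Z_1,\dots,Z_N)$. By (6),

$$
M_{ij}=\int\Big[\mathbf 1_{i=j}\,w_iG'(w_i)+w_j\big(rG(w_i)-w_iG'(w_i)\big)\Big]h^r . \tag{8}
$$

Put $d_i=M_{ii}$ and $b_i=\sum_{j\ne i}M_{ij}$. By (b), the off-diagonal entries have a common sign, so $|b_i|=\sum_{j\neq i}|M_{ij}|$. Using $\sum_{j\neq i}w_j=1-w_i$ and (c), we obtain

$$
d_i+b_i=rZ_i,\qquad
d_i-b_i=\int\big[2w_i(1-w_i)G'(w_i)+r(2w_i-1)G(w_i)\big]h^r\ \ge\ rK_{ii}.
$$

Both quantities are positive. Thus $d_i>|b_i|$ and $d_i^2-b_i^2\ge r^2Z_iK_{ii}$. Hadamard's inequality and Lemma 2 now give

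$$
r^N\sqrt{\det K}\ \le\ r^N\prod_i\sqrt{K_{ii}}\ \le\ \frac{\det M}{\prod_i\sqrt{Z_i}} . \tag{9}
$$

The map $F$ is injective. Indeed, $F(s')-F(s)=\bar M(s'-s)$, where $\bar M$ is the average of $M$ over the segment from $s$ to $s'$. This average is again strictly diagonally dominant with positive diagonal, so it is invertible.

Combining (9) with (a) and changing variables to $y=F(s)$ yields

$$
r^N\int\sqrt{\det K}\,e^{-Z}ds\ \le\ \int\det M\,\prod_i\frac{e^{-Z_i}}{\sqrt{Z_i}}\;ds\ \le\ \prod_i\int_0^\infty\frac{e^{-y_i}}{\sqrt{y_i}}\,dy_i=\pi^{N/2}. \tag{10}
$$

By Lemma 1, $\mathrm{Vol}\le V_N$.

Equality forces equality in Hadamard's inequality for almost every $s$. Since $K_{ii}>0$, the matrix $K$ is then diagonal, which means that $h_ih_j=0$ almost everywhere for $i\neq j$. Conversely, for disjoint supports, $K$ is diagonal with $K_{ii}=e^{rs_i}\int\tilde p_i$, and $Z=\sum_iK_{ii}$. The first integral in (7) then factors and equals $(\sqrt\pi/r)^N$, so $\mathrm{Vol}=V_N$. The approximation in Sec. 2.2 gives $\Lambda_N=1$. ∎

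## B Proof of Theorem 1(ii)

Throughout this section, $r>3$.

**A path longer than $\pi$.** Take three atoms of masses $1,1,\varepsilon$, with $h_0=(1,0,1)$ and $h_1=(0,1,1)$. In terms of $t=\beta/(1-\beta)$, the probabilities along the path are proportional to $(1,\ t^r,\ \varepsilon(1+t)^r)$. Put

$$
\tan\omega=t^{r/2},\qquad c=(1+t)^{r/2},\qquad k=c\cos\omega .
$$

The vector of square roots of the probabilities is proportional to $v=(\cos\omega,\sin\omega,\sqrt\varepsilon\,k)$. With primes denoting $d/d\omega$, the speed of $v/|v|$ is $\sqrt{|v|^2|v'|^2-(v\cdot v')^2}\,/|v|^2$. The path is symmetric about $\beta=1/2$, so its length is

$$
L_\varepsilon=4\int_0^{\pi/4}\frac{\sqrt{1+\varepsilon(k^2+k'^2)}}{1+\varepsilon k^2}\,d\omega .
$$

The integrand is at least $1-\varepsilon k^2$, and $k$ is bounded. Fatou's lemma therefore gives

$$
\liminf_{\varepsilon\downarrow0}\frac{L_\varepsilon-\pi}{\varepsilon}\ge2\int_0^{\pi/4}(k'^2-k^2)\,d\omega .
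$$

To evaluate the right side, use $k'^2-k^2=c'^2\cos^2\omega-(c^2\sin\omega\cos\omega)'$. Since $dc/d(\tan\omega)=((1+t)/t)^{r/2-1}$, we find

$$
\int_0^{\pi/4}(k'^2-k^2)\,d\omega=\frac r2\int_0^1(1+t)^{r-2}\,t^{1-r/2}\,dt-2^{r-1}=2^{r-1}\big(J(r)-1\big),
$$

where

$$
J(r)=\frac r4\int_0^1\Big(\frac{1+t}{2\sqrt t}\Big)^{r-2}dt\ \in(0,\infty].
$$

Direct integration gives $J(3)=\frac34\cdot\frac12\big(2+\frac23\big)=1$. The base of the power is at least one, so $J(r)\geq r/3>1$ for $r>3$. Hence $L_\varepsilon>\pi$ for small $\varepsilon$. By the approximation in Sec. 2.2, $\Lambda_2>1$.

**Exponential lower bound.** Place $\lfloor N/2\rfloor$ copies of a simple pair on disjoint finite sets, extending each input by zero. If $N$ is odd, put the last input on an atom of its own. Then $K$ is block diagonal and $Z$ is a sum over the blocks, so the first formula in (7) factors. Each pair contributes its ratio $L/\pi$, and a single input contributes one. Taking the supremum over pairs gives $\Lambda_N\ge\Lambda_2^{\lfloor N/2\rfloor}$.

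**Upper bound.** Use the map $F$ of App. A with $G(w)=w$, so that $\sum_iZ_i=Z$. Eq. (8) becomes $M=D+(r-1)K$, where $D=\operatorname{diag}(Z_i)$. This matrix is symmetric positive definite, so $F$ is again injective.

Let $v_1,\dots,v_N\ge0$ be the eigenvalues of $D^{-1/2}KD^{-1/2}$. One of them equals $1$, because $K$ and $D$ have the same row sums. For the others we use $1+(r-1)v\ge2\sqrt{(r-1)v}$, which gives

$$
\det M=\det D\,\prod_j\big(1+(r-1)v_j\big)\ge r\big(2\sqrt{r-1}\big)^{N-1}\sqrt{\det D\,\det K}.
$$

The change of variables in (10) now yields

$$
\frac{\mathrm{Vol}}{V_N}\le\Big(\frac{r}{2\sqrt{r-1}}\Big)^{N-1}=\big(4q(1-q)\big)^{-(N-1)/2}. \qquad ∎
$$

## C Proof of Theorem 1(iii)

Replacing $\rho$ by $-\rho$ if necessary, assume that $\rho$ is increasing, with range $(A,B)$. Its inverse $\phi:(A,B)\to(0,\infty)$ is a $C^1$ bijection with $\phi'>0$.

We specify simple inputs by giving the mass of each atom and the $\rho$-values of the inputs on it. The *weight* of an atom is its mass times the value of $\tilde p_{\boldsymbol\beta}$ there. An atom on which all inputs agree has constant weight, which we may choose freely.

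We first show that $\Lambda_2(\rho)<2$ forces $\rho\sim\log_q$ for some $q<1$. We then show that $\Lambda_N$ is nondecreasing in $N$. Together these prove (iii).

### C.1 Two Inputs

Assume $\Lambda_2(\rho)<2$.

**Step 1: $A$ is finite and $B=\infty$.** For $A<a<b<B$, put

$$
\eta=\frac{\phi((a+b)/2)}{\phi(b)},\qquad \eta'=\frac{\phi(a)}{\phi(b)}<\eta.
$$

If $A=-\infty$, then $\eta\to0$ as $a\to-\infty$ with $b$ fixed. If $B<\infty$, then $\eta\to0$ as $b\uparrow B$ with $a$ fixed.

In either case, take two atoms of unit mass with endpoint $\rho$-values $(b,a)$ and $(a,b)$, and a third atom of constant weight $\sqrt\eta\,\phi(b)$. At $\beta=0,\frac12,1$, the weights are proportional to

$$
(1,\eta',\sqrt\eta),\qquad(\eta,\eta,\sqrt\eta),\qquad(\eta',1,\sqrt\eta).
$$

As $\eta\to0$, these distributions concentrate on three different atoms. By (3), the length is at least $2\pi-o(1)$, which contradicts our assumption.

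After translating $\rho$, we may therefore take $(A,B)=(0,\infty)$. Set $\Phi(s)=\log\phi(e^s)$, and note that $\Phi(s)\to-\infty$ as $s\to-\infty$.

**Step 2: Translation curves.** Choose masses $\mu_k>0$, shifts $c_k\in\mathbb R$, and an interval $[s_0,s_1]$. Give atom $k$ the endpoint $\rho$-values $e^{c_k+s_0}$ and $e^{c_k+s_1}$. With $e^s=(1-\beta)e^{s_0}+\beta e^{s_1}$, the probabilities along the path are

$$
P_k(s)\propto\mu_k\,e^{\Phi(s+c_k)},\qquad s_0\le s\le s_1. \tag{11}
$$

Let $L_*$ be the supremum of the lengths of all such curves. We claim that

$$
\pi\Lambda_2(\rho)\ge\pi+L_* . \tag{12}
$$

Given a curve (11), add an atom of constant weight $\varepsilon$. Start the path at a time $s_-<s_0$ so early that the original atoms have total weight at most $\varepsilon^2$. As $\varepsilon\to0$, the probability of the new atom tends to one at $s_-$ and to zero at $s_0$. By (3), the portion $[s_-,s_0]$ has length at least $\pi-o(1)$. On $[s_0,s_1]$, the Fisher information converges uniformly to that of (11). This proves (12), and hence $L_*<\pi$.

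**Step 3: $\Phi$ is within a bounded distance of a linear function.** Take two atoms in (11), with shifts $0$ and $c$. Between the times $0$ and $s$, their log odds change by

$$
E(s,c)=\Phi(s+c)-\Phi(s)-\Phi(c)+\Phi(0).
$$

Choose the masses so that the log odds at these two times are $-E/2$ and $E/2$. If $E$ were unbounded, (3) would give $L_*\ge\pi$. So $E$ is bounded.

Hyers' theorem [10] states that a continuous function $f:\mathbb R\to\mathbb R$ for which $f(s+c)-f(s)-f(c)$ is bounded differs from a linear function by a bounded function. Applying it to $\Phi-\Phi(0)$ gives

$$
\Phi(s)=rs+R(s),\qquad |R|\le C,
$$

for some real $r$ and some $C<\infty$.

**Step 4: $R$ is constant.** Suppose instead that $y:=R(s_*+d)-R(s_*)\ne0$ for some $s_*\in\mathbb R$ and $d>0$. In (11), take $n$ atoms with $c_k=kd$ and $\mu_k=e^{-rc_k}$, for $k=1,\dots,n$, on the interval $[s_*-nd,\ s_*]$. Then $P_k(s)\propto e^{x_k(s)}$ with $x_k(s)=R(s+kd)$. In particular, $P_k\ge e^{-2C}/n$.

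Define a seminorm on $\mathbb R^n$ by $\|x\|^2=\frac1n\sum_k(x_k-\bar x)^2$, where $\bar x$ is the average of the coordinates. The squared Fisher–Rao speed satisfies

$$
\min_{m\in\mathbb R}\sum_kP_k(s)\big(x_k'(s)-m\big)^2\ \ge\ e^{-2C}\,\|x'(s)\|^2 .
$$

For $j=1,\dots,n$, consider the increment of $x$ over $[s_*-jd,\ s_*-(j-1)d]$. Its $j$th coordinate equals $y$. The sum of its coordinates telescopes, so their average is at most $2C/n$ in absolute value. Its seminorm is therefore at least $(|y|-2C/n)/\sqrt n$. Summing over $j$ gives

$$
L_*\ge e^{-C}\sqrt n\,\big(|y|-2C/n\big).
$$

The right side tends to infinity with $n$, contradicting $L_*<\pi$.

Thus $\phi(h)$ is a constant multiple of $h^r$, and $r>0$ because $\phi$ is strictly increasing. This means that $\rho\sim\log_q$ with $q=1-1/r<1$. ∎

### C.2 Adding an Input

**Lemma 3.** *For every representation function and every $N\geq2$, we have $\Lambda_{N+1}(\rho)\ge\Lambda_N(\rho)$.*

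*Proof.* Fix $N$ simple inputs. Denote their normalized family by $p_{\boldsymbol\gamma}$ for $\boldsymbol\gamma\in\Delta_N$, its metric by $g$, its normalization constant by $Z(\boldsymbol\gamma)$, and its volume by $\mathrm{Vol}$.

Let input $N+1$ agree with input $1$ on the existing atoms. Add an atom of mass $\mu$ on which the first $N$ inputs have $\rho$-value $a$ and the last has $\rho$-value $b\neq a$. On $\Delta_{N+1}$, use the coordinates

$$
t=\beta_{N+1},\qquad \boldsymbol\gamma=(\beta_1+t,\beta_2,\dots,\beta_N),\qquad 0<t<\gamma_1 .
$$

Conditionally on the old atoms, the new family equals $p_{\boldsymbol\gamma}$. The probability $m$ of the new atom satisfies

$$
\frac m{1-m}=\frac{\mu\,\phi\big(a+t(b-a)\big)}{Z(\boldsymbol\gamma)} .
$$

Since $\partial_tm\ne0$, we may use $(\boldsymbol\gamma,m)$ as coordinates. The metric is then $(1-m)\,g+dm^2/(m(1-m))$, with volume element

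$$
m^{-1/2}(1-m)^{N/2-1}\sqrt{\det g}\;dm\,d\boldsymbol\gamma .
$$

Fix $t_0\in(0,1)$ and let $Q=\phi(a+t_0(b-a))/\phi(a)$. If $A$ is finite, then $Q\to\infty$ as $a\downarrow A$ with $b$ fixed. If $A=-\infty$, then $Q\to0$ as $b\to-\infty$ with $a$ fixed. Choose $\mu=Q^{-1/2}/\phi(a)$. The odds at $t=0$ and $t=t_0$ are then $Q^{-1/2}/Z(\boldsymbol\gamma)$ and $Q^{1/2}/Z(\boldsymbol\gamma)$.

In either limit, for each $\boldsymbol\gamma$ with $\gamma_1>t_0$, the range of $m$ exhausts $(0,1)$. Fatou's lemma gives

$$
V_{N+1}\Lambda_{N+1}(\rho)\ \ge\ \int_0^1m^{-1/2}(1-m)^{N/2-1}dm\ \cdot\int_{\{\gamma_1>t_0\}}\sqrt{\det g}\;d\boldsymbol\gamma .
$$

The first integral is a Beta integral equal to $V_{N+1}/V_N$. Letting $t_0\downarrow0$ gives $\Lambda_{N+1}(\rho)\ge\mathrm{Vol}/V_N$. Taking the supremum over the original inputs proves the lemma. ∎

## D Skewness along $q$-Paths

We prove Thm. 2. Let $h=(1-\beta)h_0+\beta h_1$ and $u=(h_1-h_0)/h$. Dots denote derivatives in $\beta$, and expectations are taken under $p_\beta\propto h^r$. Since $|u|\le1/\min(\beta,1-\beta)$, all moments of $u$ are smooth on $(0,1)$.

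Put $m=\mathbb Eu$, $v=u-m$, $\mu_k=\mathbb Ev^k$ and $\sigma=\sqrt{\mu_2}$. If $u$ were almost surely constant, then $h_0$ and $h_1$ would be proportional, contrary to $p_0\neq p_1$. Hence $\sigma>0$. The score is $rv$, so

$$
\dot\ell=r\sigma,\qquad S=\mu_3/\sigma^3,\qquad\kappa=\mu_4/\sigma^4 .
$$

We have $\dot u=-u^2$ and $\frac d{d\beta}\mathbb Ef=\mathbb E\dot f+r\,\mathbb E[fv]$. It follows that

$$
\dot m=(r-1)\mu_2-m^2,\qquad\dot v=-v^2-2mv-(r-1)\mu_2,
$$

and therefore

$$
\dot\mu_2=(r-2)\mu_3-4m\mu_2,\qquad\dot\mu_3=(r-3)\mu_4-6m\mu_3-3(r-1)\mu_2^2 .
$$

The terms containing $m$ cancel in the derivative of $S$. Substituting $\kappa=1+S^2+\delta$, we get

$$
\frac{\dot S}{\sigma}=(r-3)\kappa-3(r-1)-\tfrac32(r-2)S^2=(r-3)\,\delta-\frac r2\,(4+S^2).
$$

Since $(r-3)/r=3q-2$, this reads

$$
\frac{dS}{d\ell}=(3q-2)\,\delta-\frac{4+S^2}{2}.
$$

Multiplying by $d\theta/dS=-2/(4+S^2)$ gives (4).

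For $q=2/3$, we conclude that $d\theta=d\ell$ for all endpoints. For $q\ne2/3$, choose endpoints whose likelihood ratio takes at least three values with positive probability. Then so does $u$, so $\delta>0$ and $d\theta\ne d\ell$. ∎
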